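\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{M_{\langle 3,3,3\rangle}}
\newcommand{\add}{\underline{\mathrm{add}}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{An Approximate 44-Addition, Rank-23 Scheme for $3\times3$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a program with $23$ multiplications and $44$ additions/subtractions that approximates the product of two general $3\times3$ matrices to any precision. Its coefficients lie in $\{-1,0,1\}$, and it does not use commutativity. When the input and output entries are scaled by fixed powers of a parameter $\eps$, it returns $AB+\eps E_1+\eps^2E_2$ for explicit bilinear $E_1,E_2$. These scalings are not counted. The best known exact scheme uses $55$ additions, and a recent computer search shows that exact schemes over $\Z$ or $\F_2$ need at least $50$. We also prove that, over every field, an approximate bilinear scheme with $R\le26$ multiplications needs at least $78-2R$ additions. This bound is attained at $R=26$. At $R=23$ it places the approximate optimum between $32$ and $44$.
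\end{abstract}

\noindent\textbf{Keywords.} Fast matrix multiplication; bilinear algorithms; border rank; additive complexity.

\section{Introduction}

Laderman multiplied $3\times3$ matrices with $23$ products \cite{Laderman}. Sun brought the number of additions at this rank down to $56$ \cite{Sun}. Sidebottom \cite{Sidebottom} and Karunaratne and Idamekorala \cite{KI} then reached $55$, and Stapleton and Perminov reached $51$ when changes of basis are not counted \cite{SP}. Little room remains for exact integer schemes: Tomar, Rousseau and Rudich show by computer search that every rank-$23$ scheme over $\Z$ or $\F_2$ needs at least $50$ additions \cite{TRR}.

This paper goes below that floor by allowing an arbitrarily small error. The relaxation is due to Bini, Capovani, Romani and Lotti \cite{BCRL}. For $3\times3$ matrices it has been used to lower the number of products, to $21$ by Sch\"onhage \cite{Schonhage} and to $20$ by Smirnov \cite{Smirnov}. We know of no earlier attempt to minimize the additions of such schemes. Section~\ref{sec:method} explains our construction, Section~\ref{sec:algorithm} prints the $44$-addition program, and Section~\ref{sec:expanded} proves it correct. One consequence is that no lower bound above $44$ can come from polynomial equations satisfied by all cheaper programs over an infinite field, when scalar multiples are free. Section~\ref{sec:lower} proves a lower bound for all approximate schemes.

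The scheme is not exact, so the record for exact schemes remains $55$. It uses $20$ uncounted scalings by powers of $\eps$, and a smaller error requires a higher working precision. We do not prove that $44$ is optimal.

\section{Model and notation}
\label{sec:model}

Write $A=(a_{ij})$ and $B=(b_{jk})$, with indices in $\{1,2,3\}$. Let $z_{ik}$ be a formal variable marking the output entry $(i,k)$. Matrix multiplication is the trilinear form
\[
 \MM=\sum_{i,j,k}[ijk],\qquad [ijk]=a_{ij}b_{jk}z_{ik}.
\]
A bilinear program with $R$ products computes linear forms $U_r(A)$ and $V_r(B)$, multiplies them in that order, and combines the products linearly. Its tensor is $\sum_r U_r(A)V_r(B)W_r(z)$. In the model of \cite{Sun}, each gate $x\pm y$ counts as one addition. Our main program uses only such gates.

\begin{theorem}
\label{thm:main}
There is a bilinear program $\Phi$ with $23$ products, $44$ gates $x\pm y$, and all coefficients of $U_r,V_r,W_r$ in $\{-1,0,1\}$, with the following property. Let $\eps$ be a central unit of an associative ring, and put
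\[
 P=\diag(1,\eps,\eps^2),\qquad Q=\diag(1,\eps,\eps),\qquad S=\diag(1,1,\eps).
\]
Then for all $3\times3$ matrices $A,B$ over that ring,
\begin{equation}
\label{eq:main}
 P^{-1}\,\Phi(PAQ,\;Q^{-1}BS)\,S^{-1}=AB+\eps E_1+\eps^2E_2,
\end{equation}
where
\begin{align*}
 E_1&=\begin{pmatrix}
 a_{21}b_{11}+a_{13}b_{33}&a_{12}b_{11}&0\\
 0&0&a_{32}b_{23}\\
 a_{33}b_{23}&a_{32}b_{12}&0
 \end{pmatrix},\\
 E_2&=\begin{pmatrix}
 a_{32}b_{21}&a_{31}b_{11}&a_{33}b_{23}+a_{23}b_{13}\\
 a_{23}b_{13}&a_{31}b_{13}+a_{22}b_{13}&0\\
 0&0&0
 \end{pmatrix}.
\end{align*}
\end{theorem}

For lower bounds we allow more. Let $K$ be a field, $O=K[[\eps]]$ and $F=K((\eps))$. An \emph{approximate scheme} over $K$ is a bilinear program over $F$ whose tensor has entries in $O$ and equals $\MM$ modulo $\eps$. A gate $\lambda x+\mu y$ with $\lambda,\mu\in F$ counts as one addition, and scalar multiples are free. Let $\add_K(R)$ be the least number of additions in an approximate scheme with at most $R$ products.

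\begin{theorem}
\label{thm:bounds}
Over every field $K$:
\begin{enumerate}
\item[(a)] $\add_K(27-s)\le 20+6s$ for $s=1,2,3,4$, and $\add_K(22)\le52$;
\item[(b)] $\add_K(R)\ge78-2R$ for $R\le26$.
\end{enumerate}
In particular, $\add_K(26)=26$ and $32\le\add_K(23)\le44$.
\end{theorem}

We use the transposition principle \cite{KKB}: if a linear map with $m$ inputs, $n$ outputs and no zero row or column can be computed with $q$ additions, then its transpose can be computed with $q+n-m$ additions. Suppose that all forms $U_r,V_r,W_r$ of a scheme are nonzero and that the three families have optimal costs $g_U,g_V,g_W$. Then the cheapest program with these forms uses
\begin{equation}
\label{eq:cost}
 g_U+g_V+g_W+R-9
\end{equation}
additions.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}p{0.35\linewidth}ccp{0.35\linewidth}@{}}
\toprule
Source & Products & Additions & Setting\\
\midrule
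Sun \cite{Sun} & $23$ & $56$ & exact\\
Sidebottom \cite{Sidebottom}; \newline Karunaratne--Idamekorala \cite{KI} & $23$ & $55$ & exact\\
Stapleton--Perminov \cite{SP} & $23$ & $51$ & exact; basis changes not counted\\
Tomar--Rousseau--Rudich \cite{TRR} & $23$ & $\ge50$ & all exact schemes over $\Z$ or $\F_2$\\
\midrule
This paper & $23$ & $44$ & approximate; scalings not counted\\
This paper & $22$ & $52$ & approximate; scalings not counted\\
This paper & $23$ & $\ge32$ & all approximate schemes, any field\\
\bottomrule
\end{tabular}
\caption{Addition counts for bilinear $3\times3$ matrix multiplication.}
\end{table}

\section{Discovery Method}
\label{sec:method}

The construction uses Pan's trilinear aggregation \cite{Pan}, in which one product supplies two wanted terms together with some unwanted ones:
\begin{align}
 (a+a')(b+b')(z+z')&=abz+a'b'z'+ab'(z+z')+a'(b+b')z+(a+a')bz',\label{eq:G}\\
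 (a+a')(b+b')z&=abz+a'b'z+ab'z+a'bz.\label{eq:D}
\end{align}
We cancel all but one of the unwanted summands of each product. The remainder is made small by diagonal scaling, as in Strassen's combinatorial degenerations \cite{Strassen}.

We arrange four products $G_h$ of type \eqref{eq:G} and five products $D_h$ of type \eqref{eq:D} in a chain, permuting the roles of $a,b,z$ where needed:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{product}&\text{wanted terms}&\text{remainder}\\ \hline
D_0=(a_{22}+a_{32})\,b_{23}\,(z_{23}+z_{33}) & [223]+[323] & a_{32}b_{23}z_{23}\\
G_1=(a_{31}+a_{22})(b_{13}+b_{22})(z_{33}+z_{22}) & [313]+[222] & (a_{31}+a_{22})b_{13}z_{22}\\
D_1=(a_{31}+a_{32})(b_{12}+b_{22})\,z_{32} & [312]+[322] & a_{32}b_{12}z_{32}\\
G_2=(a_{31}+a_{12})(b_{11}+b_{22})(z_{31}+z_{12}) & [311]+[122] & (a_{31}+a_{12})b_{11}z_{12}\\
D_2=(a_{12}+a_{32})\,b_{21}\,(z_{11}+z_{31}) & [121]+[321] & a_{32}b_{21}z_{11}\\
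G_3=(a_{33}+a_{12})(b_{31}+b_{23})(z_{31}+z_{13}) & [331]+[123] & a_{33}b_{23}(z_{31}+z_{13})\\
D_3=a_{13}\,(b_{31}+b_{33})(z_{11}+z_{13}) & [131]+[133] & a_{13}b_{33}z_{11}\\
G_4=(a_{23}+a_{11})(b_{31}+b_{13})(z_{21}+z_{13}) & [231]+[113] & a_{23}b_{13}(z_{21}+z_{13})\\
D_4=(a_{11}+a_{21})\,b_{11}\,(z_{11}+z_{21}) & [111]+[211] & a_{21}b_{11}z_{11}
\end{array}
\]
The $18$ wanted terms are distinct. Put
\[
 m_0=a_{22}z_{33},\quad m_1=a_{31}b_{22},\quad m_2=a_{12}z_{31},\quad
 m_3=b_{31}z_{13},\quad m_4=a_{11}z_{21}.
\]
Apart from its wanted terms and remainder, $D_h$ consists of $m_h$ times a single variable. Likewise, $G_h$ consists of $m_{h-1}$ times one of its own factors plus $m_h$ times another. A single correction product therefore cancels the multiples of $m_h$ in $G_h$, $D_h$ and $G_{h+1}$ together.

The \emph{chain of length $s$} consists of $G_1,\dots,G_s$, $D_0,\dots,D_s$ and the $s+1$ corrections for these products. It supplies $4s+2$ terms with $3s+2$ products. Its linear forms cost three additions for each $G_h$, two for each $D_h$, and two more for each $G_h$ to enter its two corrections. The total is $7s+2$. Computing the other terms of $\MM$ directly gives $R=27-s$ products, and by \eqref{eq:cost} at most
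\begin{equation}
\label{eq:chain}
 (7s+2)+(27-s)-9=20+6s
\end{equation}
additions.

The chain of length one is a form of the five-product identity of \cite{BCRL}, which is the closest earlier construction; see also \cite{LR}. Separate copies of that identity cost eight extra additions for each product saved. The chain pays eight once and six thereafter. Sharing products between overlapping $2\times2$ subproblems has a precedent in Laderman's scheme, as analysed by Sedoglavic \cite{Sedoglavic}.

\section{The 44-addition algorithm}
\label{sec:algorithm}

The program $\Phi$ is the case $s=4$. It begins with ten additions on each input:
\[
\begin{array}{rcl@{\qquad\qquad}rcl}
u_1&=&a_{22}+a_{32} & v_1&=&b_{12}+b_{22}\\
u_2&=&a_{31}+a_{32} & v_2&=&b_{31}+b_{33}\\
u_3&=&a_{12}+a_{32} & v_3&=&b_{13}+b_{22}\\
u_4&=&a_{11}+a_{21} & v_4&=&b_{11}+b_{22}\\
u_5&=&a_{31}+a_{22} & v_5&=&b_{31}+b_{23}\\
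u_6&=&a_{31}+a_{12} & v_6&=&b_{31}+b_{13}\\
u_7&=&a_{33}+a_{12} & v_7&=&v_3+b_{23}\\
u_8&=&a_{23}+a_{11} & v_8&=&v_4+v_5\\
u_9&=&u_7+u_8 & v_9&=&v_8+b_{21}\\
u_{10}&=&u_9+a_{13} & v_{10}&=&v_6+b_{11}.
\end{array}
\]
The $23$ products follow. From left to right, the columns hold the $G_h$, the $D_h$, the corrections, and (in the last two) the nine direct terms:
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l@{\qquad}l}
M_0=u_5v_3 & M_4=u_1b_{23} & M_9=a_{22}v_7 & M_{14}=a_{11}b_{12} & M_{19}=a_{21}b_{13}\\
M_1=u_6v_4 & M_5=u_2v_1 & M_{10}=a_{31}b_{22} & M_{15}=a_{13}b_{32} & M_{20}=a_{23}b_{33}\\
M_2=u_7v_5 & M_6=u_3b_{21} & M_{11}=a_{12}v_9 & M_{16}=a_{22}b_{21} & M_{21}=a_{33}b_{32}\\
M_3=u_8v_6 & M_7=a_{13}v_2 & M_{12}=u_{10}b_{31} & M_{17}=a_{21}b_{12} & M_{22}=a_{33}b_{33}\\
 & M_8=u_4b_{11} & M_{13}=a_{11}v_{10} & M_{18}=a_{23}b_{32}. &
\end{array}
\]
Two differences are used twice each:
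\[
 w_1=M_0-M_{10},\qquad w_2=M_1-M_{10}.
\]
The entries of $\Phi(A,B)$ are
\[
\begin{array}{rcl@{\qquad}rcl}
\Phi_{11}&=&M_6+M_7+M_8 & \Phi_{23}&=&M_4+M_{19}+M_{20}\\
\Phi_{12}&=&w_2+M_{14}+M_{15} & \Phi_{31}&=&w_2+M_2+M_6-M_{11}\\
\Phi_{13}&=&M_2+M_3+M_7-M_{12} & \Phi_{32}&=&M_5-M_{10}+M_{21}\\
\Phi_{21}&=&M_3+M_8-M_{13}+M_{16} & \Phi_{33}&=&w_1+M_4-M_9+M_{22}\\
\Phi_{22}&=&w_1+M_{17}+M_{18}. &&&
\end{array}
\]
Five of these entries take two additions and four take three. With $w_1$ and $w_2$, the output stage takes $24$, so the program has $10+10+24=44$ additions.

The scaling in \eqref{eq:main} multiplies $a_{ij}$ by $\eps^{p_{ij}}$ and $b_{jk}$ by $\eps^{q_{jk}}$ before the program runs, and divides $\Phi_{ik}$ by $\eps^{e_{ik}}$ afterwards, where
\[
 p=\begin{pmatrix}0&1&1\\1&2&2\\2&3&3\end{pmatrix},\qquad
 q=\begin{pmatrix}0&0&1\\-1&-1&0\\-1&-1&0\end{pmatrix},\qquad
 e=\begin{pmatrix}0&0&1\\1&1&2\\2&2&3\end{pmatrix}.
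\]
Twenty of these exponents are nonzero. When $\eps$ is a power of two, the scalings are shifts.

\section{Expanded bilinear presentation}
\label{sec:expanded}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The operation counts and coefficients can be read from Section~\ref{sec:algorithm}. We have
\[
 w_1=a_{31}b_{13}+a_{22}(b_{13}+b_{22}),\qquad
 w_2=a_{31}b_{11}+a_{12}(b_{11}+b_{22}).
\]
The product $M_{12}$ removes the multiples of $b_{31}$ from $\Phi_{13}$. The products $M_{13}$, $M_{11}$ and $M_9$ remove the multiples of $a_{11}$, $a_{12}$ and $a_{22}$ from $\Phi_{21}$, $\Phi_{31}$ and $\Phi_{33}$, respectively. Writing $AB=(c_{ik})$, we obtain the following identities without commuting any factors:
\[
\begin{array}{l@{\qquad\qquad}l}
\text{output}&\text{exponents of the error terms}\\ \hline
\Phi_{11}=c_{11}+a_{21}b_{11}+a_{13}b_{33}+a_{32}b_{21} & 1+0-0,\quad 1+0-0,\quad 3-1-0\\
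\Phi_{12}=c_{12}+a_{12}b_{11}+a_{31}b_{11} & 1+0-0,\quad 2+0-0\\
\Phi_{13}=c_{13}+a_{33}b_{23}+a_{23}b_{13} & 3+0-1,\quad 2+1-1\\
\Phi_{21}=c_{21}+a_{23}b_{13} & 2+1-1\\
\Phi_{22}=c_{22}+a_{31}b_{13}+a_{22}b_{13} & 2+1-1,\quad 2+1-1\\
\Phi_{23}=c_{23}+a_{32}b_{23} & 3+0-2\\
\Phi_{31}=c_{31}+a_{33}b_{23} & 3+0-2\\
\Phi_{32}=c_{32}+a_{32}b_{12} & 3+0-2\\
\Phi_{33}=c_{33}. &
\end{array}
\]
The scaling fixes $AB$, because $P^{-1}(PAQ)(Q^{-1}BS)S^{-1}=AB$. It multiplies a term $a_{ij}b_{j'k}$ of $\Phi_{i'k'}$ by $\eps$ to the power $p_{ij}+q_{j'k}-e_{i'k'}$. The right column lists these exponents. The terms with exponent one form $E_1$, and those with exponent two form $E_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}(a)]
The remainders in Section~\ref{sec:method} consist of the $13$ error terms above. The same scaling therefore makes the remainders of every shorter chain divisible by $\eps$, while fixing each $[ijk]$. Now \eqref{eq:chain} gives the first claim.

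For the second, exchange the indices $2$ and $3$ everywhere in the scaled chain of length one. The resulting five products approximate
\[
 [332]+[232]+[212]+[333]+[213]+[233].
\]
None of these terms occurs in the chain of length four. Use both chains, each with its own scaling, and compute $[112]$, $[132]$ and $[221]$ directly. This takes $14+5+3=22$ products and, by \eqref{eq:cost}, at most $30+9+22-9=52$ additions.
\end{proof}

We note three consequences of Theorem~\ref{thm:main}.

\paragraph{A separation.} Over $\F_2$, free scalar multiples give an exact scheme no extra power, so the bound of \cite{TRR} applies. With $23$ products, exact schemes over $\F_2$ thus need at least $50$ additions, whereas $\add_{\F_2}(23)\le44$.

\paragraph{A limit on lower-bound methods.} Let $K$ be infinite. Suppose that a polynomial $f$ in the $729$ tensor entries vanishes on every tensor computed over $K$ with $23$ products, at most $44$ additions and free scalar multiples. Its value on the tensor \eqref{eq:main} is a polynomial in $\eps$ that vanishes at every nonzero $\eps\in K$. Hence $f(\MM)=0$. No such equation, for instance a minor of a flattening, can show that exact schemes need $45$ additions.

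\paragraph{Error and rounding.} For real entries of absolute value at most $H$ and $0<\eps\le1$, each entry of the error in \eqref{eq:main} is at most $3\eps H^2$ in absolute value. For integer matrices and $\eps<1/(6H^2)$, evaluating the scheme in exact arithmetic and rounding therefore returns $AB$.

\section{A lower bound for approximate schemes}
\label{sec:lower}

As in Probert's treatment of $2\times2$ matrices \cite{Probert}, we bound one linear stage and then use symmetry and transposition. The induction is a substitution argument; for substitution applied to border rank, see \cite{BL}. Here we track the gates removed as well as the products.

Order the cells $x=(i,j)$ of a $3\times3$ matrix by $\omega(x)=3i+j$. A $9\times9$ matrix $T_x$ over $O$ is \emph{led by $x$} if $T_x\equiv H_x\otimes I_3\pmod\eps$, where the first nonzero entry of $H_x\in K^{3\times3}$ is in cell $x$.

\begin{lemma}
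\label{lem:rank}
Let each $T_x$ be led by $x$. Ranks are taken over $F$.
\begin{enumerate}
\item[(i)] For $n$ cells in distinct rows, the matrices $T_x$ placed side by side have rank at least $3n$. The same holds for $n$ cells in distinct columns when the matrices are stacked.
\item[(ii)] If $x,y$ lie in different rows and $x,t$ lie in different columns, then
$\left(\begin{smallmatrix}T_x&T_y\\T_t&0\end{smallmatrix}\right)$ has rank at least $9$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reduction modulo $\eps$ cannot raise the rank. After it, the rank is three times that of the corresponding block matrix in the $H$'s. Take a new variable $\tau$, and multiply entry $(i,j)$ of each block $H_v$ by $\tau^{3i+j-\omega(v)}$. In both cases this is a scaling of rows and columns, so it preserves the rank. The entries are now polynomials in $\tau$, and setting $\tau=0$ cannot raise the rank. Exactly one nonzero entry of each $H_v$ survives, in cell $v$. By hypothesis, the survivors lie in distinct rows and columns of the block matrix.
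\end{proof}

A \emph{configuration} with parameters $(n,g,R)$ consists of:
\begin{itemize}
\item a set $I$ of $n\ge1$ cells;
\item a finite set $N$ of nonzero, pairwise nonproportional linear forms over $F$ in the variables $a_x$, $x\in I$, which includes these variables;
\item $g$ linearly dependent \emph{triples} of distinct members of $N$, whose dependencies span all linear dependencies in $N$;
\item an identity
\begin{equation}
\label{eq:config}
 \sum_{x\in I}a_xT_x=\sum_{r=1}^R\ell_rX_r,
\end{equation}
where $T_x$ is led by $x$, $\ell_r\in N$, and $X_r\in F^{9\times9}$ has rank at most one.
\end{itemize}
Thus $|N|\le n+g$. For $u\in N$, let $w(u)$ count the indices $r$ with $\ell_r=u$, and let $d(u)$ count the triples containing $u$.

We may rescale any $u=\sum_y u_ya_y$ in $N$ so that its coefficients lie in $O$ and the last unit coefficient is $u_x=1$. Call $x$ the \emph{pivot} of $u$. Then
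\begin{equation}
\label{eq:pivot}
 \sum_{y\in I}a_yT_y=uT_x+\sum_{y\ne x}a_yT'_y,\qquad T'_y=T_y-u_yT_x.
\end{equation}
Each $T'_y$ is still led by $y$. Indeed, if $y$ comes after $x$, then $u_y\equiv0\pmod\eps$. If $y$ comes before $x$, then $H_x$ vanishes in all cells up to and including $y$.

\begin{lemma}
\label{lem:eliminate}
If $n\ge2$ and $u\in N$, there is a configuration with parameters $(n-1,g',R-w(u))$, where $g'\le g-d(u)$.
\end{lemma}

\begin{proof}
Reduce all forms modulo $u$. By \eqref{eq:pivot}, the identity keeps the required shape on $I\setminus\{x\}$ and loses $w(u)$ summands. Let $N'$ contain one representative of each proportionality class of nonzero images, with the remaining variables among the representatives.

Every dependency in $N'$ lifts to one in $N$, possibly involving $u$. So the images of the old triple dependencies span all dependencies in $N'$. If the plane spanned by a triple contains $u$, its nonzero images are proportional and its dependency becomes trivial. Otherwise the triple maps to three distinct members of $N'$. At least $d(u)$ triples are of the first kind.
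\end{proof}

\begin{lemma}
\label{lem:main}
Every configuration satisfies $R\ge3n-\max(0,g-2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:config}, the $T_x$ placed side by side, or stacked, form a sum of $R$ matrices of rank at most one. Two distinct cells differ in row or column, so Lemma~\ref{lem:rank}(i) gives $R\ge3n$ for $n\le2$. For larger $n$, apply Lemma~\ref{lem:eliminate} $n-2$ times, each time to a form with $w(u)\ge1$. Such a form exists because the left side of \eqref{eq:config} is nonzero. This gives
\begin{equation}
\label{eq:crude}
 R\ge n+4\qquad(n\ge2).
\end{equation}

Now let $n\ge3$ and use induction on $n$. Suppose that $N$ splits into two nonempty parts with every triple inside one part. The spans of the parts are then independent. Since the variables form a basis contained in $N$, each part is spanned by the variables it contains. The configuration splits into two, with $n$, $g$ and $R$ additive, and the two inductive bounds add up to at least the required one.

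We may therefore assume that the triples connect $N$. Then $d(u)\ge1$ for every $u$. Listing the triples so that each meets an earlier one shows that $n\le g+1$. In particular $g\ge2$.

\medskip\noindent\emph{Case 1: $g=2$.}
Here $n=3$, and $N$ lies in two distinct planes that share a form $u\in N$. One plane contains two of the variables. Call them $a_x,a_y$, where $x$ is the pivot of $u$. The other plane is spanned by $u$ and the third variable $a_t$. So every $\ell_r$ has the form $\lambda u+\mu a_y+\nu a_t$ with $\mu\nu=0$, and
$\left(\begin{smallmatrix}\lambda&\mu\\\nu&0\end{smallmatrix}\right)$ has rank at most one. Take the Kronecker product of this matrix, or of its transpose, with $X_r$, and sum over $r$. By \eqref{eq:pivot}, both
\[
 \begin{pmatrix}T_x&T'_y\\T_t&0\end{pmatrix}
 \qquad\text{and}\qquad
 \begin{pmatrix}T_x&T_t\\T'_y&0\end{pmatrix}
\]
have rank at most $R$.

If $x,y,t$ occupy three rows or three columns, Lemma~\ref{lem:rank}(i) gives $R\ge9$. Otherwise they are three cells of a $2\times2$ submatrix. Then one of $y,t$ lies outside the row of $x$ and the other lies outside its column. Lemma~\ref{lem:rank}(ii) applies to one of the two displayed matrices, and again $R\ge9$.

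\medskip\noindent\emph{Case 2: $g\ge3$ and some $w(u)\ge2$.}
Eliminating $u$ removes at least one triple. By induction,
\[
 R\ge2+3(n-1)-(g-3)=3n-g+2.
\]

\medskip\noindent\emph{Case 3: $g\ge3$ and every $w(u)\le1$.}
By \eqref{eq:crude}, $n+4\le R\le|N|\le n+g$. So $g\ge4$, and if $g=4$ then every $w(u)$ equals one. In either event $w(u)+g\ge5$ for all $u$. Since $n\le g+1$,
\[
 \sum_{u\in N}\bigl(w(u)+d(u)\bigr)=R+3g\ge n+4+3g>2(n+g)\ge2|N|.
\]
Hence some $u$ has $w(u)+d(u)\ge3$. Eliminating it gives
\begin{align*}
 R&\ge w(u)+3(n-1)-\max\bigl(0,\,g-d(u)-2\bigr)\\
  &=3n-g+2+\min\bigl(w(u)+g-5,\;w(u)+d(u)-3\bigr)\;\ge\;3n-g+2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}(b)]
Discard any product for which $U_r$, $V_r$ or $W_r$ is zero. This adds no gates and can only increase $78-2R$.

Take an optimal program for the forms $U_r$, and let $N$ consist of its inputs and nonzero gate values, up to proportionality. Each gate that creates a new member of $N$ forms a triple with its two operands. These dependencies express every member through the variables, so they span all dependencies. Let $X_r$ be the coefficient matrix of $W_r(z)V_r(B)$, with rows indexed by the $z_{ik}$ and columns by the $b_{jk}$. The coefficient of $a_x$ in $\sum_rU_r(A)X_r$ is congruent modulo $\eps$ to the matrix unit in cell $x$ tensored with $I_3$, so it is led by $x$.

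Absorbing scalars into the $X_r$, we obtain a configuration with $n=9$ and $g\le g_U$. Since $R\le26$, Lemma~\ref{lem:main} gives $g_U\ge29-R$. The cyclic symmetry $(U,V,W)\mapsto(V,W^T,U^T)$ of $\MM$, which is the reorientation used in \cite{Sun}, gives the same bound for $g_V$ and $g_W$. By \eqref{eq:cost}, the scheme has at least $3(29-R)+R-9=78-2R$ additions.
\end{proof}

The theorem also settles the $2\times2$ case. An approximate $2\times2$ scheme with $7$ products and $q$ additions extends, by computing the other $19$ terms directly, to a $3\times3$ scheme with $26$ products and $q+14$ additions. Thus $q\ge12$. Conversely, the chain of length one lies in the subproblem $i,k\in\{2,3\}$, $j\in\{1,2\}$. With two direct terms, it solves that subproblem using $7$ products and $9+7-4=12$ additions. So over every field the approximate optimum is $12$, attained by the identity of \cite{BCRL}, while the exact optimum is $15$ \cite{Probert,Bshouty}.

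\section{Reproducibility}

Theorems~\ref{thm:main} and~\ref{thm:bounds} involve no computer calculation. The nine identities in Section~\ref{sec:expanded} are a complete certificate for the printed program. They show that its tensor agrees with $\MM$ over $\Z$ in $716$ of the $729$ entries, and that the scaling turns each of the other $13$ entries into $\eps$ or $\eps^2$. Only the comparisons with the exact lower bound of $50$ depend on the computer search in \cite{TRR}.

\end{document}
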